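# A short convergence proof for consistent stochastic variational inference under posterior consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian variational inference is in general a nonconvex optimization problem. The main theorem of Xu and Campbell asserts that their algorithm, *consistent stochastic variational inference* (CSVI), finds the global optimum with probability tending to one as the sample size $n$ grows. We give a short, self-contained proof. It assumes a locally regular model, a uniform bound on the Hessian of $n^{-1}$ times the log posterior, and posterior consistency, which the original proof also relies on. Take a smoothing variance between order $1/n$ and order $1$, and small step sizes of order $k^{-\rho}$ with $1/2<\rho<1$. Then the squared error after $k$ steps is $O(k^{-\beta})$ for every $\beta<2\rho-1$, which doubles the original exponent. For $\rho=1$ we obtain the rate $k^{-c/n}$. Three examples show that our departures from the printed theorem are necessary: its rate at $\rho=1$ is false, the failure probability need not be exactly zero, and posterior consistency cannot be omitted.

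## 1 Introduction

Bayesian posterior distributions can rarely be computed exactly. Variational inference replaces the posterior by the closest member of a tractable family, often the Gaussians, and searches for that member by stochastic gradient descent (Kucukelbir et al., 2017). The objective is usually nonconvex. A statistical guarantee for its global minimizer therefore says little about the output of the algorithm.

The two sides of this gap have mostly been studied separately. On the statistical side, Wang and Blei (2019) prove a Bernstein–von Mises theorem for the variational optimum. Zhang and Gao (2020), Ray and Szabó (2022) and Nguyen et al. (2026) transfer concentration from the posterior to its approximation through the Donsker–Varadhan inequality. Katsevich and Rigollet (2024) bound the error of a stationary Gaussian near the posterior mode. On the computational side, convergence to the global optimum is known for log-concave targets (Lambert et al., 2022; Domke et al., 2023; Kim et al., 2023; Lai and Chen, 2026). Without log-concavity, guarantees typically concern stationarity (Labarrière et al., 2026).

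Xu and Campbell (2022), henceforth XC, connect the two sides. Their algorithm CSVI starts at the mode of a smoothed posterior and takes rescaled stochastic gradient steps. Their Theorem 3 states that it reaches the global optimum in the large-data limit. To our knowledge, theirs is the only earlier proof. It locates the optimum with the theorem of Wang and Blei, and the initial point with the Bernstein–von Mises and argmax theorems. It then computes the Hessian of the objective, bounds fourth moments of the gradient noise by Gaussian concentration, and develops a general confinement theorem for stochastic gradient descent.

In this work, we replace those steps by three elementary arguments (Section 4).

1. The gradient of the objective is strongly monotone on the set of Gaussians that put most of their mass where the posterior is strongly log-concave. This follows from Cauchy–Schwarz.
2. Comparison with one explicit Gaussian locates both the global optimum and the initial point.
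3. One Lyapunov function, the squared error plus a penalty on the mean, gives confinement and the rate together by Markov's inequality.

We use no result of XC and no form of asymptotic normality.

Our Theorem 2 assumes local regularity, global smoothness and posterior consistency. For small steps of order $k^{-\rho}$ with $1/2<\rho<1$, it doubles the exponent of XC, holds simultaneously for all iterations, and bounds the Monte Carlo failure probability by $O(1/n)$. It departs from the printed statement in three respects, and Section 5 shows that the printed statement is false in each.

- At $\rho=1$ the rate is $k^{-c/n}$. No exponent independent of $n$ is possible.
- Success has probability tending to one over the Monte Carlo samples, as in the argument of XC. Their definition, read literally, asks for probability exactly one.
- Posterior consistency is listed as a hypothesis. XC use the stronger Bernstein–von Mises property and treat it as a consequence of their regularity conditions, but those conditions do not imply it.

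The complete proof is Appendix A. Appendix B only verifies the counterexamples.

## 2 Gaussian variational inference

Let $\Pi_n$ be the posterior on $\mathbb R^d$ after $n$ observations, with density $\pi_n=e^{-nf_n}$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_2$ for the spectral norm.

A variational parameter is a pair $x=(\mu,L)$, where $\mu\in\mathbb R^d$ and $L$ is lower triangular. Let $\mathcal X$ be the set of pairs in which $L$ has nonnegative diagonal. A subscript $ii$ on a pair refers to a diagonal entry of its matrix part. For $Z\sim\mathcal N(0,I)$, put
$$
Y_x=\mu+n^{-1/2}LZ,\qquad \|x\|^2=\|\mu\|^2+\|L\|^2,\qquad \|x\|_n^2=\mathbb E\|Y_x\|^2=\|\mu\|^2+n^{-1}\|L\|^2 .
$$
Let $Q_x$ be the law of $Y_x$. Minimizing $\mathrm{KL}(Q_x\|\Pi_n)$ is equivalent to minimizing
$$
\Phi_n(x)=F_n(x)-n^{-1}\log\det L,\qquad F_n(x)=\mathbb E f_n(Y_x),
$$
over pairs with positive diagonal.

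If $\nabla^2f_n$ is bounded, we may differentiate under the expectation. Then $\nabla F_n(x)$ is the mean of
$$
\hat g(x,Z)=\Big(\nabla f_n(Y_x),\ n^{-1/2}\operatorname{tril}\big(\nabla f_n(Y_x)Z^T\big)\Big),
$$
where $\operatorname{tril}$ keeps the lower triangle. Equivalently,
$$
\langle\nabla F_n(x),v\rangle=\mathbb E\langle\nabla f_n(Y_x),Y_v\rangle\quad\text{for all pairs }v. \tag{1}
$$
A point $x^\star=(\mu^\star,L^\star)$ is stationary for $\Phi_n$ exactly when
$$
\nabla F_n(x^\star)=\big(0,\ n^{-1}(\operatorname{diag}L^\star)^{-1}\big). \tag{2}
$$

## 3 Consistent stochastic variational inference

This section recalls the algorithm of XC and states the convergence theorem. The assumptions are given in Section 4.1.

### 3.1 Smoothed MAP initialization

Given a smoothing variance $\alpha_n>0$, a *smoothed MAP* $\hat\theta_n$ is a mode of the convolution of $\Pi_n$ with $\mathcal N(0,\alpha_nI)$. That is, it maximizes
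$$
h_n(\theta)=\int e^{-\|\theta-w\|^2/(2\alpha_n)}\,\Pi_n(dw).
$$
We require only that, for some constant $a>0$,
$$
(an)^{-1}\le\alpha_n\le a. \tag{3}
$$
This includes the regime $\alpha_n\to0$, $n\alpha_n^3\to\infty$ of XC.

### 3.2 The scaled iteration and its convergence

CSVI multiplies the $i$th diagonal entry of the stochastic gradient of $\Phi_n$, namely $\hat g_{ii}-(nL_{ii})^{-1}$, by $(1+(nL_{ii})^{-1})^{-1}$. It uses the value $-1$ when $L_{ii}=0$. Its direction $g(x,Z)$ therefore agrees with $\hat g(x,Z)$, except that
$$
g_{ii}=(1-s_i)\,\hat g_{ii}-s_i,\qquad s_i=\frac1{1+nL_{ii}}\in(0,1]. \tag{4}
$$
Starting from $x_1=(\mu_1,I)$, with independent standard Gaussian vectors $Z_k$, it iterates
$$
x_{k+1}=\operatorname{proj}_{\mathcal X}\big(x_k-\gamma_k\,g(x_k,Z_k)\big).
$$
The projection replaces negative diagonal entries by zero. We write $\mathbb P$ for the law of the data, and $P_n$ for the law of the iterates given the data and $x_1$.

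**Definition 1.** CSVI *asymptotically solves* Gaussian variational inference *at rate* $t_k$ if there are constants $M_n<\infty$ and $\delta_n\to0$ with the following property. With $\mathbb P$-probability tending to one, $\Phi_n$ has a unique global minimizer $x_n^\star$ and
$$
P_n\big(\|x_k-x_n^\star\|^2\le M_nt_k\ \text{ for all }k\ge1\big)\ge1-\delta_n .
$$

**Theorem 2.** *Suppose Assumptions 1–3 and (3) hold. There exist $r,C>0$ with the following property. Let $\|\mu_1-\hat\theta_n\|\le r$, and let the step sizes, which do not depend on $n$, satisfy*
$$
\gamma_k=\Theta(k^{-\rho})\ \text{ for some }\rho\in(1/2,1],\qquad 0<\gamma_k\le C\ \text{ for all }k. \tag{5}
$$
*Then CSVI asymptotically solves Gaussian variational inference at rate $k^{-\beta}$, with $\delta_n=O(1/n)$, where*

1. *for $\rho<1$, $\beta$ is any number in $(0,2\rho-1)$;*
2. *for $\rho=1$, $\beta=c/n$, with $c>0$ independent of $n$.*

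One may take $C=1/\ell$, with $\ell$ from Assumption 2. For comparison, XC state the rate $k^{-\beta}$ for $\beta<\rho-1/2$, also with constants that depend on $n$.

## 4 Computational asymptotic theory

The data enter the proof through two facts: $f_n$ satisfies certain curvature bounds, and a small ball carries most of the posterior mass. Everything else concerns one fixed function $f_n$.

### 4.1 Statistical model and assumptions

The observations $X_1,X_2,\dots$ are i.i.d. with density $p_{\theta_0}$, and $\pi_n(\theta)\propto\pi_0(\theta)\prod_{i\le n}p_\theta(X_i)$ for a prior density $\pi_0$. Let $B_t$ be the closed ball of radius $t$ around $\theta_0$.

**Assumption 1 (Local regularity).**

1. The densities $\pi_0$ and $p_\theta$ are positive and $C^2$ in $\theta$.
2. For $\theta$ near $\theta_0$, $\|\nabla^2\log p_\theta(X_1)\|_2$ is bounded by a single integrable function of $X_1$.
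3. The matrix $H=-\mathbb E\,\nabla^2\log p_{\theta_0}(X_1)$ is positive definite.

**Assumption 2 (Global smoothness).** For some $\ell>0$, $\ \mathbb P(\sup_\theta\|\nabla^2f_n(\theta)\|_2\le\ell)\to1$.

**Assumption 3 (Posterior consistency).** For every $t>0$, $\ \Pi_n(B_t^c)\to0$ in probability.

Assumption 1 is part of Assumption 1 of XC, and Assumption 2 is the same as theirs. Assumption 3 is weaker than the Bernstein–von Mises property that they quote as their Theorem 4.

Under their full regularity conditions, Assumption 3 holds whenever $\theta_0$ can be tested against each $B_t^c$ with uniformly vanishing errors (van der Vaart, 1998, Theorem 10.1). For an identifiable model with Euclidean observations, it holds at prior-almost every $\theta_0$ by Doob's theorem (van der Vaart, 1998, Theorem 10.10). For such observations, the printed assumptions of XC alone thus give Theorem 2 at Lebesgue-almost every $\theta_0$.

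### 4.2 Local convexity of $f_n$ and monotonicity of $\nabla F_n$

The first lemma is a standard consequence of the law of large numbers; compare Lemma 9 of XC.

**Lemma 3.** *Under Assumptions 1 and 2, there exist $r>0$ and $\epsilon\in(0,\ell]$ such that, with probability tending to one,*
$$
\|\nabla^2f_n\|_2\le\ell\ \text{ on }\mathbb R^d,\qquad \nabla^2f_n\succeq\epsilon I\ \text{ on }B_{9r}. \tag{6}
$$

Put $\lambda=\epsilon/(10\ell)$ and $\eta=\lambda r/2$. We define the basin by the mass that a Gaussian places outside the convex region:
$$
\mathcal B_n=\{x\in\mathcal X:\ Q_x(B_{9r}^c)\le\lambda^2\}.
$$
By Chebyshev's inequality,
$$
x\in\mathcal X,\quad \mu\in B_{8r},\quad \|L\|\le2\eta\sqrt n\quad\Longrightarrow\quad x\in\mathcal B_n. \tag{7}
$$
Call a stationary point of $\Phi_n$ *central* if it lies in $\mathcal B_n$ and its mean lies in $B_r$.

**Lemma 4.** *Suppose (6) holds. For all $x,y\in\mathcal B_n$,*
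$$
\langle\nabla F_n(x)-\nabla F_n(y),\,x-y\rangle\ge\tfrac\epsilon2\|x-y\|_n^2. \tag{8}
$$
*Consequently, $\Phi_n$ has at most one stationary point in $\mathcal B_n$, and a central one satisfies $\|L^\star\|^2\le2d/\epsilon$.*

This is a local form of Theorems 9 and 10 of Domke (2020). It replaces the Hessian computation in Theorem 13 of XC, and it does not require $\mathcal B_n$ to be convex.

### 4.3 Location of the global optimum and the smoothed MAP

With this definition of the basin, a bound on the optimal KL divergence is enough to place the optimum inside it.

**Lemma 5.** *Suppose (3) and (6) hold. There is $\delta>0$, depending only on $d,\epsilon,\ell,r,a$, such that if $\Pi_n(B_r^c)\le\delta$, then*

1. *$\Phi_n$ has a unique global minimizer, and it is a central stationary point;*
2. *every smoothed MAP lies in $B_{4r}$.*

The passage from bounded divergence to small mass is the device of Ray and Szabó (2022, Theorem 5). Nguyen et al. (2026) use it to prove consistency of variational approximations. Here the same inequality also locates the smoothed MAP.

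### 4.4 Confinement and convergence

Two obstacles remain. First, rescaling the coordinates of a gradient can destroy its monotonicity. Completing a square shows that the scaling (4) costs only an $O(1/n)$ fraction of (8).

Second, the initial error $\|I-L^\star\|$ need not be small compared with $r$. The squared error alone therefore cannot keep the mean in the convex region. We add a penalty that vanishes near $\mu^\star$:
$$
J(x)=\|x-x^\star\|^2+n\,\phi(\mu),\qquad \phi(\mu)=\big(\|\mu-\mu^\star\|-6r\big)_+^2 .
$$
Penalties of this kind appear in the confinement argument of Bottou (1998). The weight $n$ makes $J$ bounded at initialization but at least of order $n$ outside the basin. It does no harm, because the noise in the mean has variance of order $\|L\|^2/n$.

**Lemma 6.** *Suppose (6) holds and $x^\star$ is a central stationary point. There are $K,n_0$, depending only on $d,\epsilon,\ell,r$, with the following property. Let $n\ge n_0$, $0<\gamma\le1/\ell$, and $x\in\mathcal X$ with $J(x)\le\eta^2n$. Then $x^+=\operatorname{proj}_{\mathcal X}(x-\gamma g(x,Z))$ satisfies*
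$$
\mathbb E J(x^+)\le\Big(1-\frac{\epsilon\gamma}{2n}\Big)J(x)+K\gamma^2\big(1+J(x)\big).
$$

This is an almost-supermartingale inequality in the sense of Robbins and Siegmund (1971). We finish by combining two standard devices: stopping at the exit time (e.g., Mertikopoulos et al., 2020) and polynomial weights (e.g., Liu and Yuan, 2022).

**Lemma 7.** *Suppose (6) holds, $x^\star$ is a central stationary point, and $n\ge n_0$. Assume (5) with $C=1/\ell$, and let $\beta$ be as in Theorem 2, with $c=\frac\epsilon2\inf_kk^\rho\gamma_k$. Then for every $x_1\in\mathcal X$,*
$$
P_n\big(\|x_k-x^\star\|^2\le M_nk^{-\beta}\ \text{ for all }k\ge1\big)\ge1-\frac{K'(1+J(x_1))}{n}.
$$
*The constants $M_n$ and $K'$ depend neither on the data nor on $x_1$, and $K'$ does not depend on $n$.*

## 5 Examples

The following examples justify the three departures listed in Section 1. Each satisfies Assumptions 1 and 2 of XC in full. In each, $d=1$, $\theta_0=0$, $\alpha_n=n^{-1/4}$ and $\mu_1=\hat\theta_n$. The steps are $\gamma_k=bk^{-\rho}$, with any sufficiently small $b>0$. No choice of $r$ and $C$ can therefore exclude them.

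**Proposition 8.** *Each of the following conclusions about the iterates holds with $\mathbb P$-probability tending to one.*

*(a) Take the model $\mathcal N(\theta,4)$, a standard normal prior, and $\rho=1$. With $P_n$-probability $1-O(n^{-2})$,*
$$
\|x_k-x_n^\star\|^2\ge\tfrac14(ek)^{-8/n}\quad\text{for all }k.
$$

*(b) Take the model $\mathcal N(\psi(\theta),I_2)$ with $\psi(\theta)=(\theta,3\sin\theta)$, a standard normal prior, and $\rho=3/4$. With positive $P_n$-probability, the iterates converge to a point that is not a global minimizer.*

*(c) Take the model $\mathcal N(\psi(\theta),I_2)$ with $\psi(\theta)=(\theta,\theta^2)/(1+\theta^2)^{7/4}$, a standard Cauchy prior, and $\rho=3/4$. With $P_n$-probability $1-O(1/n)$, the iterates converge to a point that is not a global minimizer.*

*Assumption 3 holds in (a) and (b).*

Part (a) shows that the exponent $c/n$ has the right order. It reflects the known sensitivity of $1/k$ steps to small curvature (Nemirovski et al., 2009), since the curvature in $L$ is of order $1/n$. Part (b) shows that $\delta_n$ cannot be replaced by zero. Part (c) shows that Assumption 3 cannot be dropped. There the model is identifiable, but $p_\theta$ returns to $p_{\theta_0}$ as $|\theta|\to\infty$.

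## 6 Conclusion

For a locally regular model with a globally smooth, consistent posterior, the convergence of CSVI follows from a monotonicity inequality, one comparison Gaussian and one Lyapunov function. The argument also improves the rate for $1/2<\rho<1$ and gives the correct order of the exponent at $\rho=1$.

Like the original theorem, ours takes a point near the smoothed MAP as given. We have not revisited the separate results of XC on convexity of the smoothed problem or on the Laplace approximation. The constant $M_n$ grows polynomially in $n$, which reflects the slow motion of $L$. It would be useful to know whether larger steps for $L$ can remove this growth while preserving confinement.

## A Proofs

We drop the subscript $n$ from $f_n$, $F_n$, $\Phi_n$, $\Pi_n$ and $h_n$.

### A.1 Proof of Lemma 3

Choose $\epsilon\in(0,\ell]$ with $H\succeq2\epsilon I$, and let
$$
\omega_r(X)=\sup_{\theta\in B_{9r}}\|\nabla^2\log p_\theta(X)-\nabla^2\log p_{\theta_0}(X)\|_2 .
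$$
By dominated convergence, we can fix $r>0$ with $\mathbb E\,\omega_r(X_1)<\epsilon$. Then
$$
\sup_{B_{9r}}\|\nabla^2f-H\|_2\le\Big\|\frac1n\sum_{i\le n}\nabla^2\log p_{\theta_0}(X_i)+H\Big\|_2+\frac1n\sum_{i\le n}\omega_r(X_i)+\frac1n\sup_{B_{9r}}\|\nabla^2\log\pi_0\|_2 .
$$
By the law of large numbers, the right side tends to $\mathbb E\,\omega_r(X_1)<\epsilon$. Together with Assumption 2, this gives (6). ∎

### A.2 Proof of Lemma 4

Let $\Delta=Y_x-Y_y$, with the same $Z$ in both terms. Let $A$ be the event that $Y_x$ or $Y_y$ lies outside $B_{9r}$; its probability is at most $2\lambda^2$. By (6),
$$
\langle\nabla f(Y_x)-\nabla f(Y_y),\Delta\rangle\ge\epsilon\|\Delta\|^2-2\ell\|\Delta\|^2\mathbf 1_A .
$$
Each coordinate of $\Delta$ is Gaussian, so $\mathbb E\Delta_i^4\le3(\mathbb E\Delta_i^2)^2$. Minkowski's inequality then gives $\mathbb E\|\Delta\|^4\le3(\mathbb E\|\Delta\|^2)^2$. By (1) and Cauchy–Schwarz, the left side of (8) is at least
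$$
(\epsilon-2\sqrt6\,\ell\lambda)\,\mathbb E\|\Delta\|^2\ge\tfrac\epsilon2\|x-y\|_n^2 .
$$

If $x$ and $y$ are both stationary, then by (2) the left side of (8) equals $n^{-1}\sum_i(x_{ii}^{-1}-y_{ii}^{-1})(x_{ii}-y_{ii})\le0$. Hence $x=y$.

If $x^\star$ is central, apply (8) to $x^\star$ and the point mass $y=(\mu^\star,0)\in\mathcal B_n$. The matrix part of $\nabla F(y)$ vanishes, so (2) gives $d/n\ge\epsilon\|L^\star\|^2/(2n)$. ∎

### A.3 Proof of Lemma 5

We use two textbook facts (Dupuis and Ellis, 1997, Section 1.4). First, $\mathrm{KL}(\cdot\|\Pi)$ is weakly lower semicontinuous and has weakly compact sublevel sets. Second, if $\varphi$ is $Q$-integrable and bounded above, Jensen's inequality gives the Donsker–Varadhan bound
$$
\int\varphi\,dQ\le\mathrm{KL}(Q\|\Pi)+\log\int e^\varphi\,d\Pi. \tag{9}
$$

*A comparison Gaussian.* Assume $\delta\le1/2$. Let $m$ minimize $f$ over $B_r$, and put $\bar Q=\mathcal N(m,(n\ell)^{-1}I)$. Strong convexity gives $f(\theta)\ge f(m)+\frac\epsilon2\|\theta-m\|^2$ on $B_r$, even if $m$ is a boundary point. Hence
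$$
\tfrac12\le\Pi(B_r)\le e^{-nf(m)}\Big(\frac{2\pi}{n\epsilon}\Big)^{d/2}.
$$
The global Hessian bound gives $n\int f\,d\bar Q\le nf(m)+d/2$, since the linear Taylor term has mean zero. Subtracting the entropy of $\bar Q$, we obtain
$$
\mathrm{KL}(\bar Q\|\Pi)\le nf(m)-\frac d2\log\frac{2\pi}{n\ell}\le\kappa:=\log2+\frac d2\log\frac\ell\epsilon .
$$

*The global optimum.* A minimizer exists by the usual compactness argument (Pinski et al., 2015). A minimizing sequence has a weakly convergent subsequence, whose limit is a possibly degenerate Gaussian. By lower semicontinuity, the divergence of the limit is at most the infimum. In particular it is finite, so the limit is nondegenerate.

Let $x^\star$ be any minimizer. It is stationary, and $\mathrm{KL}(Q_{x^\star}\|\Pi)\le\kappa$. Taking $\varphi=\log(1/\delta)\mathbf 1_{B_r^c}$ in (9) gives, for small $\delta$,
$$
Q_{x^\star}(B_r^c)\le\frac{\kappa+\log2}{\log(1/\delta)}\le\lambda^2<\tfrac12 .
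$$
Thus $x^\star\in\mathcal B_n$, and it is unique by Lemma 4. Moreover, $Y_{x^\star}$ and $2\mu^\star-Y_{x^\star}$ have the same law, so with positive probability both lie in $B_r$. Their midpoint $\mu^\star$ therefore lies in $B_r$.

*The smoothed MAP.* Taking $Q=\bar Q$ and $\varphi(w)=-\|m-w\|^2/(2\alpha_n)$ in (9), and using (3), gives
$$
h(m)\ge e^{-\kappa-ad/(2\ell)} .
$$
If $\theta\notin B_{4r}$ and $w\in B_r$, then $\|\theta-w\|^2\ge9r^2\ge\|m-w\|^2+5r^2$. Hence
$$
h(\theta)\le e^{-5r^2/(2a)}h(m)+\delta .
$$
This is less than $h(m)$ once $\delta<(1-e^{-5r^2/(2a)})\,e^{-\kappa-ad/(2\ell)}$. So no maximizer of $h$ lies outside $B_{4r}$. ∎

### A.4 Proof of Lemma 6

By Lemma 4, we can choose $n_0$ so that $\|L^\star\|\le\eta\sqrt n$ and $\ell^2\|L^\star\|\le\epsilon n$ for $n\ge n_0$. The hypothesis $J(x)\le\eta^2n$ then gives $\|\mu-\mu^\star\|\le7r$ and $\|L\|\le2\eta\sqrt n$. Hence $x\in\mathcal B_n$ by (7). Also, by (6),
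$$
\mathbb E\|\nabla f(Y_x)-\nabla f(\mu)\|^2\le\ell^2\|L\|^2/n. \tag{10}
$$
Since $\mathbb E\nabla f(Y_{x^\star})=0$, the same bound at $x^\star$ shows that $\|\nabla f(\mu^\star)\|\le\ell\eta$.

*The squared error.* Put $v=x-x^\star$, $D=\nabla F(x)-\nabla F(x^\star)$ and $G=\mathbb E\,g(x,Z)$. By (2), $G$ and $D$ agree except in the diagonal entries. For those, (2), (4) and $1-s_i=nL_{ii}s_i$ give
$$
G_{ii}=(1-s_i)\Big(D_{ii}+\frac1{nL^\star_{ii}}\Big)-s_i=D_{ii}+s_i\Big(\frac{v_{ii}}{L_{ii}^\star}-D_{ii}\Big).
$$
Completing the square and using $0<s_i\le1$, we get
$$
v_{ii}G_{ii}\ge v_{ii}D_{ii}-\tfrac14L^\star_{ii}D_{ii}^2 .
$$
Now $D_{ii}=n^{-1/2}\,\mathbb E[(\partial_if(Y_x)-\partial_if(Y_{x^\star}))Z_i]$, so Cauchy–Schwarz gives $\sum_iD_{ii}^2\le\ell^2\|v\|_n^2/n$. By (8),
$$
\langle G,v\rangle\ge\Big(\frac\epsilon2-\frac{\ell^2\|L^\star\|}{4n}\Big)\|v\|_n^2\ge\frac\epsilon4\|v\|_n^2\ge\frac\epsilon{4n}\|v\|^2 .
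$$
Furthermore,
$$
\|g\|\le\sqrt d+(1+\|Z\|)\|\nabla f(Y_x)\|\le\sqrt d+\ell(1+\|Z\|)(\eta+7r+2\eta\|Z\|),
$$
so $\mathbb E\|g\|^2\le K_1$ for a constant $K_1=K_1(d,\epsilon,\ell,r)$. Projection onto $\mathcal X$ does not increase the distance to $x^\star$. Therefore
$$
\mathbb E\|x^+-x^\star\|^2\le\Big(1-\frac{\epsilon\gamma}{2n}\Big)\|v\|^2+K_1\gamma^2. \tag{11}
$$

*The penalty.* The new mean is $\mu^+=\mu-\gamma\nabla f(Y_x)$. Let $\bar\mu=\mathbb E\mu^+$. By (6), the map $\theta\mapsto\theta-\gamma\nabla f(\theta)$ is $(1-\epsilon\gamma)$-Lipschitz on $B_{9r}$. Combining this with (10) and $\|\nabla f(\mu^\star)\|\le\ell\eta$ gives
$$
\|\bar\mu-\mu^\star\|\le(1-\epsilon\gamma)\|\mu-\mu^\star\|+3\gamma\ell\eta .
$$
Since $3\ell\eta\le6r\epsilon$, subtracting $6r$ from both sides yields $\phi(\bar\mu)\le(1-\epsilon\gamma)^2\phi(\mu)$.

The function $\phi$ is the squared distance to a ball. Let $z$ be the point of that ball nearest to $\bar\mu$. Then, by (10),
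$$
\mathbb E\phi(\mu^+)\le\mathbb E\|\mu^+-z\|^2=\phi(\bar\mu)+\mathbb E\|\mu^+-\bar\mu\|^2\le(1-\epsilon\gamma)^2\phi(\mu)+\frac{\gamma^2\ell^2\|L\|^2}{n}. \tag{12}
$$
Add $n$ times (12) to (11), and use $\|L\|^2\le2J(x)+4d/\epsilon$. ∎

### A.5 Proof of Lemma 7

Note that $0<c\le\epsilon\gamma_1/2\le1/2$ and $\beta<1$. Choose $N\ge1$ with $cN^{1-\rho}\ge n\beta$. For $\rho<1$ any large $N$ works, and for $\rho=1$ we take $N=1$.

Put $w_k=(1+k/N)^\beta$, so that $1\le w_k\le2k^\beta$. Since $N+k\ge N^{1-\rho}k^\rho$,
$$
\frac{w_{k+1}}{w_k}\le1+\frac\beta{N+k}\le1+\frac{c}{nk^\rho}\le1+\frac{\epsilon\gamma_k}{2n}\le2 .
$$
The sum $S=\sum_kw_k\gamma_k^2$ is bounded uniformly in $n$. Indeed, $\beta<2\rho-1$ is fixed when $\rho<1$, and $\beta\le1/2$ when $\rho=1$.

Let $U_k=w_kJ(x_k)$, and let $\tau$ be the first $k$ with $U_k>\eta^2n$. On $\{k<\tau\}$, Lemma 6 applies and gives
$$
\mathbb E[1+U_{k+1}\mid x_1,\dots,x_k]\le(1+2Kw_k\gamma_k^2)(1+U_k).
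$$
By induction, $\mathbb E[1+U_{k\wedge\tau}]\le e^{2KS}(1+2J(x_1))$ for all $k$. On $\{\tau\le k\}$ we have $U_{k\wedge\tau}>\eta^2n$. Applying Markov's inequality and letting $k\to\infty$, we obtain
$$
P_n(\tau<\infty)\le\frac{e^{2KS}(1+2J(x_1))}{\eta^2n}.
$$
On $\{\tau=\infty\}$, we have $\|x_k-x^\star\|^2\le\eta^2n/w_k\le\eta^2nN^\beta k^{-\beta}$ for all $k$. ∎

### A.6 Proof of Theorem 2

Take $r$ from Lemma 3, $\delta$ from Lemma 5, and $C=1/\ell$. By Lemma 3 and Assumption 3, with probability tending to one, (6) holds and $\Pi(B_r^c)\le\delta$.

On this event, Lemma 5 shows that the global minimizer $x^\star$ is unique and central, and that $\|\mu_1-\mu^\star\|\le r+4r+r$. Hence $\phi(\mu_1)=0$, and Lemma 4 gives
$$
J(x_1)\le36r^2+2d+4d/\epsilon .
$$
Lemma 7 completes the proof. ∎

## B Details of the examples

In each example the model is Gaussian with a fixed covariance. Its mean is a smooth injective function of $\theta$ with nonzero derivative at $0$. This gives the regularity conditions of XC. Writing $\bar X$ for the sample mean, $f''$ is uniformly bounded on the event $\|\bar X\|\le1$, which gives Assumption 2. In (a) and (b), the first coordinate of $\bar X$ estimates $\theta$ uniformly well, so Assumption 3 holds by the testing criterion in Section 4.1.

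### B.1 Proof of Proposition 8(a)

Let $n\ge16$ and $b\le1$. The posterior is Gaussian, with $f''=\nu:=1/4+1/n$. Thus $\hat\theta_n=\mu^\star$ and $L^\star=\nu^{-1/2}\in[7/4,2]$. Put $u_k=\mu_k-\mu^\star$ and $v_k=L_k-L^\star$, so that $u_1=0$ and $v_1\in[-1,-3/4]$. Before projection, the updates are
$$
u_{k+1}=(1-\gamma_k\nu)u_k-\gamma_k\nu L_kZ_k/\sqrt n,\qquad v_{k+1}=(1-\gamma_kc_k)v_k-\gamma_k\xi_k,
$$
where
$$
c_k=\frac{\nu(L_k+L^\star)}{1+nL_k},\qquad \xi_k=\frac{\nu nL_k}{1+nL_k}\Big(\frac{u_kZ_k}{\sqrt n}+\frac{L_k(Z_k^2-1)}n\Big).
$$

Let $\tau$ be the first $k$ with $L_k\notin[1/2,2]$. For $k<\tau$ we have $0\le c_k\le2/n$. Hence $A_k=\prod_{j<k}(1-\gamma_jc_j)$ lies in $[(ek)^{-4/n},1]$ for $k\le\tau$. The first recursion gives $\mathbb Eu_{k\wedge\tau}^2=O(1/n)$, so $\mathbb E[\xi_k^2\mathbf 1_{k<\tau}]=O(n^{-2})$, uniformly in $k$. The martingale
$$
W_k=\sum_{j<k\wedge\tau}\gamma_j\xi_j/A_{j+1}
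$$
therefore has second moments at most $O(n^{-2})\sum_jj^{-2+8/n}=O(n^{-2})$.

By Doob's maximal inequality, $\sup_k|W_k|\le1/4$ with probability $1-O(n^{-2})$. On this event, induction on $k$ shows that
$$
v_k=A_k(v_1-W_k)\in[-5/4,\,-A_k/2],
$$
that $L_k\in[1/2,2]$, and that the projection never acts. Hence $v_k^2\ge\frac14(ek)^{-8/n}$ for all $k$. ∎

### B.2 Trapping near a local mode

In (b) and (c), $f'$ and $f''$ converge locally uniformly in probability to the derivatives of $f_\infty=\|\psi\|^2/2$. Suppose $f_\infty'(\theta_1)=0<f_\infty''(\theta_1)$. With probability tending to one, $f$ then has a critical point $m=\theta_1+o_{\mathbb P}(1)$, and (6) holds for balls centred at $m$, with fixed constants and $r\le1/2$. Lemmas 4, 6 and 7 use only (6), so they apply with this centre.

We check that a central stationary point exists. Let $x^0=(m,0)$ and $T=\{x\in\mathcal X:\|x-x^0\|_n\le\eta\}$. This set is compact and convex, and it lies in $\mathcal B_n$ by (7). Since $\nabla F(x^0)=0$, integrating (8) gives $F(x)\ge f(m)+\frac\epsilon4\|x-x^0\|_n^2$ on $T$. Thus, where $\|x-x^0\|_n=\eta$,
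$$
n\big(\Phi(x)-f(m)\big)\ge\epsilon\eta^2n/4-\log(\eta\sqrt n).
$$
At $(m,1)$ the same quantity is at most $\ell/2$, and $\Phi\to\infty$ as $L\to0$. For large $n$, the minimum of $\Phi$ over $T$ is therefore attained at an interior point $\tilde x$, which is a central stationary point.

By Lemma 7, CSVI started with $|\mu-m|\le r$ and $L=O(1)$ converges to $\tilde x$ with probability $1-O(1/n)$.

### B.3 Proof of Proposition 8(b)

The derivative $f_\infty'(\theta)=\theta+\frac92\sin2\theta$ changes sign on $[3\pi/4,\pi]$, where $f_\infty''\ge1$. Let $\theta_1$ be its zero there, and take $m$ and $\tilde x$ from Section B.2. Lemma 5, applied around $0$ with radius at most $1/2$, gives $|\mu_n^\star|\le1/2$ and $|\mu_1|\le2$ with probability tending to one. In particular, $\tilde x\ne x_n^\star$.

When $\|\bar X\|\le1$, we have $|f'(y)-(1+1/n)y|\le9$ for all $y$. So $\mu_1-\gamma_1f'(y)=m$ has a solution $y$ that is bounded uniformly in $n$. With positive probability, the first sample $Y=\mu_1+Z_1/\sqrt n$ is so close to $y$ that $|\mu_2-m|\le r$ and
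$$
L_2\le1+\gamma_1\big(1+|f'(Y)|\,|Y-\mu_1|\big)=O(1).
$$
Section B.2, applied to the steps $(\gamma_{k+1})_{k\ge1}$, shows that the iterates then converge to $\tilde x$ with conditional probability $1-O(1/n)$. ∎

### B.4 Proof of Proposition 8(c)

Here $\|\psi(\theta)\|^2=\theta^2(1+\theta^2)^{-5/2}$, and the posterior density is proportional to
$$
\tilde\pi(\theta)=(1+\theta^2)^{-1}e^{-n\|\psi(\theta)-\bar X\|^2/2}\le1 .
$$
With $\zeta=n\|\bar X\|^2=O_{\mathbb P}(1)$,
$$
e^{-\zeta-n\|\psi(\theta)\|^2}\le(1+\theta^2)\,\tilde\pi(\theta)\le e^{\zeta-n\|\psi(\theta)\|^2/4}. \tag{13}
$$

Fix $t>0$. For $|\theta|\ge t$, $\|\psi(\theta)\|^2$ is at least a constant times $|\theta|^{-3}$. Substituting $z=n|\theta|^{-3}$ in (13) shows that $\sup_{|\theta|\ge t}\tilde\pi(\theta)=O_{\mathbb P}(n^{-2/3})$. It follows that
$$
\int e^{-(\theta-w)^2/(2\alpha_n)}\,\tilde\pi(w)\,dw=O_{\mathbb P}(n^{-2/3})\quad\text{uniformly over }|\theta|\ge2t .
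$$
At $\theta=0$, the interval $|w|\le n^{-1/2}$ alone contributes at least $e^{-\zeta-2}n^{-1/2}$ to this integral. Hence $\hat\theta_n\to0$ in probability. By Section B.2 with $\theta_1=0$, CSVI converges to $\tilde x$ with $P_n$-probability $1-O(1/n)$.

It remains to show that $\tilde x$ is not optimal. A global minimizer maximizes $\mathbb E\log\tilde\pi(\mu+\sigma Z)+\log\sigma$, where $\sigma=L/\sqrt n$. At $\tilde x$, this quantity is at most $-\frac12\log n+O(1)$ by Lemma 4.

Now take $\mu=n^{1/3}$ and $\sigma=n^{1/4}$. Since $\|\psi(\theta)\|^2\le\min(1,|\theta|^{-3})$, a Gaussian tail bound gives $n\,\mathbb E\|\psi(\mu+\sigma Z)\|^2=O(1)$. By (13) and Jensen's inequality, the quantity is then at least
$$
-\tfrac23\log n+\tfrac14\log n-O_{\mathbb P}(1)=-\tfrac5{12}\log n-O_{\mathbb P}(1).
$$
This exceeds its value at $\tilde x$ with probability tending to one. ∎
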